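# Bilinear Bandits with Private Arm Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bilinear bandit, an action pairs a left arm with a right arm, and the mean reward is a bilinear form of rank $r$ in their features. We ask what happens when the two arm sets belong to two cooperating agents who see the same rewards but do not know each other's sets. A single learner holding both sets has regret $\widetilde O(\sqrt T)$ at every rank. With private sets, the rank enters the exponent. The minimax regret is $\widetilde\Theta(\sqrt T)$ for $r\le3$ and $\Theta(T^{(r-1)/(r+1)})$ for $r\ge4$, where the latter constants are independent of the feature dimension once $T$ is large. If each agent also sees the arms that its partner pulls, $\sqrt T$ regret is attainable exactly up to rank five, and the rate beyond that is $\widetilde\Theta(T^{(r-3)/(r-1)})$. Above either threshold, restoring $\widetilde O(\sqrt T)$ regret takes $\widetilde\Theta(T^{(r-1)/4})$ bits of direct communication. The upper bounds come from a two-stage protocol, "Prune Then Publish" (PTP), which needs no conditioning assumptions. The lower bounds rest on the fact that regret limits what the agents can learn about each other.

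## 1 Introduction

A company owns a library of compounds, and a laboratory owns a panel of proteins. For each assay, one party supplies a compound, the other supplies a protein, and both read the result. They share the goal of finding pairs that interact well, but neither has the other's catalogue. The same situation arises when two suppliers contribute the parts of a bundled product.

Jun et al. (2019) modeled such paired decisions as a low-rank bilinear bandit. Pulling a left arm $x_t\in\mathcal X\subset\mathbb R^{d_1}$ with a right arm $z_t\in\mathcal Z\subset\mathbb R^{d_2}$ yields
$$y_t=x_t^\top\Theta^*z_t+\eta_t,$$
where the unknown matrix $\Theta^*$ has rank $r$. Their algorithm, ESTR, has regret $\widetilde O((d_1+d_2)^{3/2}\sqrt{rT})$ under conditioning assumptions. Its first stage selects a basis from each arm set separately and samples the resulting grid, which two owners could do without exchanging anything. Its second stage optimizes over $\mathcal X\times\mathcal Z$ and needs both catalogues in one place.

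This raises a question: *does $\sqrt T$ regret require anyone to know both arm sets?* We show that the answer depends on the rank, and we find the minimax exponent for every rank. Up to logarithmic factors, the rates are as follows.

| What an agent sees of its partner | $r\le3$ | $r=4$ | $r=5$ | $r\ge6$ |
|---|---|---|---|---|
| The whole arm set (known) | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| The pulled arms | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ | $T^{(r-3)/(r-1)}$ |
| Only the common reward | $\sqrt T$ | $T^{3/5}$ | $T^{2/3}$ | $T^{(r-1)/(r+1)}$ |

An obvious plan is to estimate $\Theta^*$ on the grid, exchange the arm sets in the $r$ estimated coordinates, and commit. This plan has two difficulties. First, messages must travel through the rewards, and the agents do not know which arms affect the rewards enough to be noticed. Second, exploring on a fixed grid leads to regret of order $T^{2/3}$. To do better, the agents must explore among nearly optimal pairs. These pairs need not form a product set, and neither agent can identify them alone.

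PTP handles the first difficulty with a dichotomy: either both agents can signal through the rewards, or one of them can safely discard arms. For the second, each agent partitions its own arms so that the suboptimality gap is roughly constant on every product of two cells, whatever the partner's set may be.

Section 2 gives the model. Sections 3 and 4 present the two stages, and Section 5 gives the matching lower bounds. Sections 6 and 7 discuss earlier work and remaining questions. All proofs are in the supplementary material.

> **Input:** horizon $T$, rank bound $r$, target gap $\epsilon_0$.
>
> **Stage 1** (Section 3)
> - Sample a grid of privately chosen arms.
> - If both agents measurably affect the reward, go to Stage 2.
> - Otherwise, one agent prunes its set, halving the bound on the gaps. Repeat, or commit if that bound is at most $\epsilon_0$.
>
> **Stage 2** (Section 4). For $\epsilon$ decreasing by halves to $\epsilon_0$:
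> - Estimate $\Theta^*$ using the published arms.
> - Partition each arm set in the $r$ estimated coordinates.
> - Publish a few arms that span each cell.
>
> Commit to the published pair with the smallest estimated gap.

**Figure 1.** Outline of Prune Then Publish (PTP).

## 2 Preliminaries

Both agents know $T\ge2$, $d_1$, $d_2$ and $r\le\min\{d_1,d_2\}$. Let $d=\max\{d_1,d_2\}$. Only the left agent knows $\mathcal X$, and only the right agent knows $\mathcal Z$. These are nonempty finite subsets of the Euclidean unit balls, of unrestricted size. (An agent with an infinite set can replace it by a $1/T$-net.) We assume that $\operatorname{rank}\Theta^*\le r$, that $\|\Theta^*\|_2\le1$, and that $\eta_t$ is conditionally $1$-sub-Gaussian.

Write $f(x,z)=x^\top\Theta^*z$, let $f^*$ be its maximum over $\mathcal X\times\mathcal Z$, and call $\Delta=f^*-f\in[0,2]$ the *gap*. The regret is $\mathbb E\sum_{t\le T}\Delta(x_t,z_t)$.

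The agents fix a protocol before receiving their sets, and may use shared or private randomness. In every round they pull simultaneously and both observe $y_t$. With **hidden pulls**, they observe nothing else. With **visible pulls**, both also observe $(x_t,z_t)$.

We further allow a noiseless side channel that carries at most $B$ bits in total between rounds. Their common observations determine when a bit is sent and who sends it. Let $\mathcal R^{\rm hid}_{T,B}$ and $\mathcal R^{\rm vis}_{T,B}$ be the minimax regrets, with the worst case taken over the arm sets, $\Theta^*$ and the noise. The main case is $B=0$.

**Theorem 1** (Summary of Theorems 2–4). *For fixed $d$ and $r$,*
$$\mathcal R^{\rm hid}_{T,0}=\begin{cases}\widetilde\Theta(\sqrt T),&r\le3,\\ \Theta\big(T^{\frac{r-1}{r+1}}\big),&r\ge4,\end{cases}\qquad \mathcal R^{\rm vis}_{T,0}=\begin{cases}\widetilde\Theta(\sqrt T),&r\le5,\\ \widetilde\Theta\big(T^{\frac{r-3}{r-1}}\big),&r\ge6.\end{cases}$$

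The exponents have a simple explanation. Finding an $\epsilon$-optimal pair takes about $\epsilon^{-(r-1)/2}$ bits. With hidden pulls, each bit costs constant regret, and balancing this cost against $\epsilon T$ gives the first exponent. With visible pulls, bits can be sent by alternating between good arms. The constraint is then time, and $\epsilon^{-(r-1)/2}\approx T$ gives the second exponent.

**Conventions.** We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $r$. Set
$$m=2(d+1),\qquad L=C_0\log T,\qquad Q=d^4L^2,$$
where $C_0$ is sufficiently large in terms of $r$. For the upper bounds we assume $T\ge Q$, since they are otherwise trivial. The target gap satisfies $T^{-1/2}\le\epsilon_0\le1$.

Each step of PTP meets its stated guarantee with conditional probability at least $1-T^{-3}$, provided the earlier steps did. There are $O(\log T)$ steps, so failures add $O(1)$ to the regret. Choices based on common data follow a fixed tie-breaking rule, and the protocol is cut off at time $T$.

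**Spanners.** We use the following known fact (Hazan and Karnin, 2016; Bhaskara et al., 2023).

**Lemma 1.** *Every nonempty finite $S\subset\mathbb R^n$ contains $v_1,\dots,v_{2n}$, possibly repeated, such that each $v\in S$ equals $\sum_i a_iv_i$ with $\|a\|_2\le1$.*

Applying the lemma to the vectors $(1,x)$ gives an *affine spanner* of a set of arms. It consists of $m$ arms that represent every arm of the set with $\sum_i a_i=1$ and $\|a\|_1\le\sqrt m$.

## 3 Stage 1: Finding a channel

This stage is needed only for hidden pulls. It maintains private subsets $\mathcal X',\mathcal Z'$ and a public number $\mu$ such that
$$\mathcal X'\times\mathcal Z'\text{ contains an optimal pair, and }\Delta\le\mu\text{ on }\mathcal X'\times\mathcal Z'.\tag{1}$$
Initially the subsets are the full arm sets and $\mu=2$.

While $\mu>\epsilon_0$, put $\alpha=\mu/(32m)$. The agents privately choose affine spanners $(x_i)$ of $\mathcal X'$ and $(z_j)$ of $\mathcal Z'$. They pull each pair $(x_i,z_j)$ exactly $\lceil2L/\alpha^2\rceil$ times in a fixed order, and both record the average reward $Y_{ij}$.

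Call the left agent *audible* if $Y_{ij}-Y_{i'j}\ge3\alpha$ for some $i,i',j$, and define this symmetrically for the right agent. If both are audible, the stage ends.

If the right agent is not audible, the left agent writes each of its arms as $x=\sum_i a_ix_i$ and computes $u(x)=\sum_i a_iY_{i1}$. It keeps the arms with $u(x)\ge\max u-\mu/4$, and $\mu$ is halved. If only the left agent is inaudible, the roles are reversed. Should $\mu$ fall to $\epsilon_0$ or below, the agents commit to any remaining pair.

**Lemma 2.** *Stage 1 preserves (1) and incurs regret $\lesssim Q/\epsilon_0$. If it ends with both agents audible, each agent has two arms whose mean rewards against an agreed partner arm differ by at least $\mu/(32m)$, in a known direction.*

Such a pair of arms serves as a channel.

**Lemma 3.** *Suppose the agents have agreed on arms with $f(x,z)-f(x',z)\ge\alpha$, for a public $\alpha>0$. Using these two pairs, the left agent can send $b$ bits in $O((b+L)/\alpha^2)$ rounds.*

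After Stage 1, either agent can therefore send $b\ge L$ bits at regret $O(d^2b/\mu)$.

## 4 Stage 2: Publishing the arms that matter

From now on, arms are restricted to $\mathcal X'$ and $\mathcal Z'$, and $\mu$ is fixed. If Stage 1 is skipped, these are the full sets and $\mu=2$.

**Partitioning without knowing the partner.** For a fixed right arm, the gap is a nonnegative affine function of the left arm. A single partition controls all such functions. Let $\Lambda=12(r+1)$.

**Lemma 4.** *Let $S\subset\mathbb R^r$ be finite and $0<\delta\le1$. Then $S$ has a partition into $\lesssim\delta^{-(r-1)/2}\log(2/\delta)$ cells such that*
$$\phi(p')+\delta\le\Lambda\,(\phi(p)+\delta)$$
*whenever $p,p'$ share a cell and $\phi$ is affine with $\phi(S)\subset[0,1]$.*

**Directories.** Set $H=36\Lambda^2$ and $A=4H^2$. A *directory at scale $\epsilon\in[1/T,\mu]$* consists of three things.

- Each agent has a private partition of its arms.
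- Each agent lists the distinct members of an affine spanner of every cell. Both agents know a rounded copy of each listed arm, lying in the unit ball within distance $\xi=T^{-4}$ of it.
- Each listed pair $p=(x,z)$ has a public weight $w_p$ satisfying
$$w_p/A\le\Delta(x',z')+\epsilon\le Aw_p\tag{2}$$
for all $x'$ in the cell of $x$ and all $z'$ in the cell of $z$.

The first directory has scale $\mu$, one cell per agent, and all weights equal to $\mu$. It takes $O(d^2L)$ bits to set up. All our directories have $\lesssim T^{r+1}$ listed pairs.

A directory lets the agents measure good pairs accurately while rarely pulling bad ones.

**Lemma 5.** *Given a directory at scale $\epsilon$ and $\gamma\in[1/T,1]$, the agents can compute a common matrix $\widehat\Theta$, of rank at most $r$ and norm at most $1$, such that $\hat f(x,z)=x^\top\widehat\Theta z$ satisfies*
$$|\hat f-f|\le\gamma(\Delta+\epsilon)\quad\text{on }\mathcal X'\times\mathcal Z'.$$
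*This needs no messages and incurs regret $\lesssim Q/(\gamma^2\epsilon)$.*

**Halving the scale.** Suppose the agents have a directory at scale $2\epsilon$. They apply Lemma 5 with $\gamma=1/8$ and factor $\widehat\Theta=UV^\top$, where $U$ and $V$ have $r$ columns and norm at most $1$.

The left agent's *partition at resolution $\rho\in[\epsilon,\mu]$* is obtained by applying Lemma 4 to $\{U^\top x:x\in\mathcal X'\}$ with $\delta=\rho/(2\mu)$. The cells are formed in $r$ dimensions, but their spanners are taken in the full feature space. This allows later estimates to correct the subspace.

Call a left partition *$\epsilon$-fine* if
$$\Delta(x',z)+\epsilon\le6\Lambda(\Delta(x,z)+\epsilon)$$
for all $z$ and all $x,x'$ sharing a cell. The definitions for the right agent are symmetric.

**Lemma 6.** *(a) The partition at resolution $\rho$ satisfies*
$$\Delta(x',z)+\rho\le3\Lambda(\Delta(x,z)+\rho)\tag{3}$$
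*for all $z$ and all $x,x'$ sharing a cell. Its list can be encoded in $\lesssim d^2L^2(\mu/\rho)^{(r-1)/2}$ bits.*

*(b) If both partitions are $\epsilon$-fine, exchanging their lists produces a directory at scale $\epsilon$.*

With hidden pulls we take $\rho=\epsilon$. Once the scale is at most $\epsilon_0$, the agents commit to the listed pair of least weight. By (2), its gap is at most $A^2\epsilon_0$.

**Visible pulls.** Any two distinct arms now form a noiseless channel, so Stage 1 is skipped. In the first two rounds, each agent pulls two different arms if it has them. An agent with one arm has then revealed its whole set and never needs to send anything. Otherwise, it sends $b$ bits in $b+1$ rounds, using the first round to display the arm that means zero.

The danger is that every available channel may have a large gap. In that case, however, good arms are isolated, and a coarser partition suffices. From the directory at scale $2\epsilon$, define the public numbers
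$$\hat g=\min_{\text{listed }z,\ x\ne x'}\max\{w_{(x,z)},w_{(x',z)}\},\qquad \rho=\max\Big\{\epsilon,\frac{\hat g}{6\Lambda A}\Big\}.$$
The left agent partitions at resolution $\rho$ and sends its list using the minimizing triple. The right agent does the same with its own resolution.

**Lemma 7.** *This partition is $\epsilon$-fine, and each round of the transmission has gap $\lesssim\rho$.*

**Overall regret.** Summing over the scales gives the following bounds.

**Theorem 2.** *The versions of PTP described above give*
$$\mathcal R^{\rm hid}_{T,0}\lesssim T\,(Q/T)^{1/k}\quad\text{with }k=\max\{2,\tfrac{r+1}2\},$$
$$\mathcal R^{\rm vis}_{T,0}\lesssim L\,T\,(Q/T)^{1/k}\quad\text{with }k=\max\{2,\tfrac{r-1}2\}.$$
*For $r\ge2$ and $B\ge1$, sending the lists over the side channel gives regret $\lesssim\sqrt{QT}+T(Q/B)^{2/(r-1)}$ in both models.*

In particular, rewards alone allow regret $O(d^2\sqrt T\log T)$ when $r\le3$. For larger ranks, a modified last step removes both the dimension and the logarithms.

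**Theorem 3.** *If $r\ge4$ and $T\ge Q^{3(r+1)}$, then $\mathcal R^{\rm hid}_{T,0}\lesssim T^{(r-1)/(r+1)}$.*

## 5 Lower bound

Let $M=T^{(r-1)/(r+1)}$ for hidden pulls and $M=T\log T$ for visible pulls.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $r\ge2$, $T\ge2$ and $B\ge0$, every protocol has worst-case regret at least*
$$c\,T\,(M+B)^{-2/(r-1)}.$$
*This holds with standard Gaussian noise, even if the agents know that $\Theta^*$ is the $r\times r$ identity padded with zeros.*

The hard arm sets are subsets of a packing of the unit sphere, so finding the best pair amounts to finding a common element. A communication lower bound for set disjointness does not settle the hidden case directly. The agents receive $T$ real-valued rewards, each depending on both inputs, whereas the sets have only about $M$ elements when $B=0$.

We count information instead. In a round with small gap, $x_t$ and $z_t$ are close, so each agent can nearly predict its partner's arm. We simulate the reward exactly by two noisy messages that together reveal at most $5(1-\langle x_t,z_t\rangle)$ nats. The regret thus bounds the total information exchanged.

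**Corollary 1.** *For fixed $d$ and $r\ge2$, in either model and for every $B\ge0$, the minimax regret is*
$$\widetilde\Theta\big(\sqrt T+T(M+B)^{-2/(r-1)}\big).$$
*For hidden pulls with $r\ge4$, and for visible pulls with $r\ge6$, the number of bits necessary and sufficient for regret $\widetilde O(\sqrt T)$ is $\widetilde\Theta(T^{(r-1)/4})$.*

From rank six onward, the agents thus need polynomially many bits *per round* to match a single learner's rate. Because $c$ is absolute, Theorem 4 also gives linear regret as soon as $r\ge1+\log(T+B)$.

## 6 Related work

The bounds of Jun et al. (2019) were extended or improved by Lu et al. (2021), Jang et al. (2021), Kang et al. (2022) and Jang et al. (2024). In particular, Jang et al. (2021) obtain $\widetilde O(d^{3/2}\sqrt T)$ at every rank. Lattimore and Hao (2021) and Huang et al. (2021) find sharper rates for related problems on the ball. In all these works, one learner knows the whole action set. Our Stage 1 borrows the grid design of ESTR.

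The closest model is that of Chang et al. (2022), in which cooperating players choose the components of a joint action. They study a common reward with hidden actions, among other settings. Chang and Karthik (2025) extend the model to Lipschitz rewards on a known cube and recover the single-player rate in that setting; see also Parada et al. (2026). There the joint action space is common knowledge, so every player can simulate the same central algorithm. Applied to arm indices, the finite-action approach gives a regret bound that grows with $|\mathcal X||\mathcal Z|$. Our bounds are uniform in these sizes, and they show that the single-player rate can be unattainable when features are private. To our knowledge, this setting has not been studied before.

Signalling through rewards is familiar from bandits with collisions (Boursier and Perchet, 2019), as is the use of error-correcting codes for it (Shi et al., 2020). In distributed linear bandits, where agents pull arms in parallel, communication logarithmic in $T$ suffices for near-optimal regret (Wang et al., 2020). The rescaling by estimated gaps in Lemma 5 follows an idea of Zhu et al. (2022).

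The exponent $(r-1)/2$ is classical in convex approximation (Dudley, 1974; Bronshtein, 1976). Lemma 4 is a form of the known coverings by Macbeath regions or Hilbert-metric balls (Arya et al., 2017; Abdelkader and Mount, 2018). We include a short proof of the version we need. The direct-sum and Hellinger steps in Theorem 4 are those of Bar-Yossef et al. (2004), adapted to internal information as in Barak et al. (2010) and Braverman (2012). The new step is the bound on information in terms of regret.

## 7 Conclusion

When the two sides of a bilinear bandit have different owners, the rank decides whether $\sqrt T$ regret is possible. We determined the exponent for every rank and communication budget under both observation models. Our upper-bound constants grow quickly with $r$, and we have not addressed running time. It also remains open whether the factor $d^2$ in the $\sqrt T$ regime can be reduced to that of a single learner.

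# Supplementary Material

## A Proof of Lemma 1

Work in the span of $S$, of dimension $s\le n$; the case $s=0$ is trivial. Choose the $v_i$ to maximize the determinant of $G=\sum_i v_iv_i^\top$. Fix $v\in S$ and put $\ell=v^\top G^{-1}v$. Replacing $v_i$ by $v$ multiplies the determinant by
$$(1+\ell)(1-v_i^\top G^{-1}v_i)+(v_i^\top G^{-1}v)^2\le1.$$
Summing over $i$ gives $(1+\ell)(2n-s)+\ell\le2n$, so $\ell\le1$. The coefficients $a_i=v_i^\top G^{-1}v$ represent $v$ and have $\|a\|_2^2=\ell$. ∎

## B Proofs of Lemmas 2 and 3

**Lemma 2.** With probability at least $1-2m^2e^{-L}$, every $Y_{ij}$ is within $\alpha$ of $f(x_i,z_j)$. An observed difference of at least $3\alpha$ then implies a true difference of at least $\alpha$, which proves the channel claim.

If the right agent is inaudible, then $|f(x_i,z_j)-Y_{i1}|\le4\alpha$ for all $i,j$. Write $x=\sum_i a_ix_i$ and $z=\sum_j b_jz_j$. Since $\sum_j b_j=1$,
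$$|f(x,z)-u(x)|=\Big|\sum_{i,j}a_ib_j\big(f(x_i,z_j)-Y_{i1}\big)\Big|\le4m\alpha=\mu/8.$$
Hence $|\max u-f^*|\le\mu/8$. An optimal left arm has $u\ge f^*-\mu/8\ge\max u-\mu/4$, so it is kept. Every remaining pair has $f\ge\max u-3\mu/8\ge f^*-\mu/2$. This preserves (1), and the other case is symmetric.

An iteration has regret at most $m^2\lceil2L/\alpha^2\rceil\mu=O(d^4L/\mu)$. Sum over the dyadic values $\mu>\epsilon_0$. ∎

**Lemma 3.** Let $n=\lceil64(b+L)/\alpha^2\rceil$. Since $\alpha\le2$, we have $n\ge16b$. A Hamming ball of radius $n/4$ occupies at most a fraction $e^{-n/8}$ of $\{\pm1\}^n$. A greedy choice therefore gives $2^b$ codewords at mutual distance at least $n/4$.

The right agent holds $z$ fixed. The left agent sends $+1$ by pulling $x$ and then $x'$, and sends $-1$ by reversing the order. The receiver takes the $n$ reward differences and selects the codeword most correlated with them.

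A wrong codeword at distance $h$ can win only if a signed sum of $2h$ noise terms is at least $h\alpha$. This has probability at most $e^{-h\alpha^2/4}\le e^{-4(b+L)}$. A union bound gives error probability at most $e^{-L}$. ∎

## C Proof of Lemma 4

Work in the affine hull of $S$, of dimension $n\le r$. We may assume $n\ge1$. Let $\mathbb B$ be the unit ball. By John's theorem, there are affine coordinates in which $\frac1n\mathbb B\subset\operatorname{conv}S\subset\mathbb B$. Put $K=\operatorname{conv}S+\frac\delta n\mathbb B$. Each $\phi$ in the statement has gradient of norm at most $n/2$, so $\phi+\delta>0$ on $K$.

**One function dominates the others.** For $p\in S$, consider the convex body
$$P_p=\{g:\langle g,q-p\rangle\le1\text{ for all }q\in K\}\subset\tfrac n\delta\mathbb B.$$
Let $g_p$ be its centroid, and put $\psi_p(q)=1-\langle g_p,q-p\rangle$. This function is nonnegative on $K$.

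Minkowski's centroid inequality says that a convex body $P\subset\mathbb R^n$ with centroid $c$ contains $c+(c-g)/n$ for every $g\in P$. Applied to $P_p$, it gives
$$1-\langle g,q-p\rangle\le(n+1)\psi_p(q)\qquad(g\in P_p,\ q\in K).$$
The function $q\mapsto(\phi(q)+\delta)/(\phi(p)+\delta)$ has the form on the left. It thus suffices to find cells within which $\psi_p(p')\le12$.

**The cells.** The points with $\|g_p\|\le1$ form one cell, in which $\psi_p(p')\le3$. For any other point, put $s_p=1/\|g_p\|\in[\delta/n,1)$ and $u_p=s_pg_p$. Group these points by the power of two $s\le1$ for which $s/2<s_p\le s$. There are $\lesssim\log(2/\delta)$ groups.

The point $p+u_p$ belongs to $K+\mathbb B$, and this body lies in the half-space $\{q:\langle u_p,q-p\rangle\le1+s_p\}$. Hence $p+u_p$ is within distance $s$ of the boundary of $K+\mathbb B$.

That boundary is the image of the sphere of radius $4$ under nearest-point projection, which is $1$-Lipschitz. It therefore has a $\sqrt s$-net of size $\lesssim s^{-(n-1)/2}$. Split the group according to the net point nearest to $p+u_p$. The total number of cells is as claimed.

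If $p,p'$ share one of these cells, then $\|(p+u_p)-(p'+u_{p'})\|\le4\sqrt s$. Using $\langle a,b\rangle\le\|a+b\|^2/4$, we get
$$s_p\psi_p(p')+s_{p'}\psi_{p'}(p)=s_p+s_{p'}+\langle u_p-u_{p'},p-p'\rangle\le6s.$$
Both terms on the left are nonnegative and $s_p>s/2$, so $\psi_p(p')\le12$. ∎

## D Proofs of Lemmas 5–7

**Lemma 5.** For a listed pair $p=(x,z)$ with rounded copies $\tilde x,\tilde z$, put $v_p=\operatorname{vec}(\tilde x\tilde z^\top)/w_p$. These vectors are public. Lemma 1 gives at most $2d^2$ listed pairs $q_i$ such that $v_p=\sum_i a_{pi}v_{q_i}$ with $\|a_p\|_2\le1$.

Let $\tau=\gamma/(6Am)$ and $n=2L/\tau^2$. For each $i$, pull $q_i$ exactly $\lceil n/w_{q_i}^2\rceil$ times, and let $\bar y_i$ be the average reward. Define
$$F_p=w_p\sum_i a_{pi}\,\bar y_i/w_{q_i}.$$

The noise in $F_p/w_p$ is sub-Gaussian with variance proxy $1/n$. Its absolute value exceeds $\tau$ with probability at most $2e^{-L}$, and we take a union bound over the listed pairs.

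By (2), all weights are at least $\epsilon/A$. Rounding therefore biases $F_p/w_p$ by at most $2\xi(1+\sqrt2d)A/\epsilon$. This is at most $\tau$, because $\xi=T^{-4}$, $\epsilon,\gamma\ge1/T$ and $T\ge Q$. Thus $|F_p-f(p)|\le2\tau w_p$, and also $2\xi\le\tau w_p$.

Choose $\widehat\Theta$ of rank at most $r$ and norm at most $1$ with $|\tilde x^\top\widehat\Theta\tilde z-F_p|\le3\tau w_p$ for every listed pair. The matrix $\Theta^*$ is feasible, so such a choice exists. It satisfies $|\hat f(p)-f(p)|\le6\tau w_p$.

Now take any $(x,z)$ and expand both arms in the spanners of their cells. The listed pairs involved have $w_p\le A(\Delta(x,z)+\epsilon)$, so
$$|\hat f(x,z)-f(x,z)|\le6\tau Am\,(\Delta(x,z)+\epsilon)=\gamma(\Delta(x,z)+\epsilon).$$
Finally, (2) gives $\Delta(q_i)/w_{q_i}^2\le A^2/\epsilon$. The regret is at most $2d^2(nA^2/\epsilon+2)\lesssim Q/(\gamma^2\epsilon)$. ∎

**Lemma 6.** We have $|\hat f-f|\le(\Delta+\epsilon)/4$, which implies $|\max\hat f-f^*|\le\epsilon/4$. Here the maximum is over $\mathcal X'\times\mathcal Z'$. The function $\hat\Delta=\max\hat f-\hat f$, used only in the analysis, thus satisfies $|\hat\Delta-\Delta|\le(\Delta+\epsilon)/2$. It follows that $0\le\hat\Delta\le2\mu$ and
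$$\tfrac12(\Delta+\rho)\le\hat\Delta+\rho\le\tfrac32(\Delta+\rho)\qquad\text{for all }\rho\ge\epsilon.\tag{4}$$

(a) For each $z$, the function $\hat\Delta(x,z)/(2\mu)$ is affine in $U^\top x$ and takes values in $[0,1]$. Lemma 4 and (4) give (3). There are $\lesssim L(\mu/\rho)^{(r-1)/2}$ cells. Each contributes at most $m$ arms, and a rounded arm takes $O(dL)$ bits. The message is padded to the resulting public length bound.

(b) On each product of two cells, $\Delta+\epsilon$ varies by a factor of at most $H$. Let $\tilde f(p)$ be the value of $\hat f$ at the rounded copy of a listed pair $p$, and set
$$w_p=\epsilon+\max_{q\text{ listed}}\tilde f(q)-\tilde f(p)\ \ge\ \epsilon.$$
This differs from $\epsilon+\hat\Delta(p)-\min_q\hat\Delta(q)$ by at most $4\xi\le\epsilon$.

The product cell containing an optimal pair also contains a listed pair, so $0\le\min_q\hat\Delta(q)\le\frac32H\epsilon$. Consequently $w_p\le2(\hat\Delta(p)+\epsilon)$ and $\hat\Delta(p)+\epsilon\le2Hw_p$. By (4),
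$$w_p/3\le\Delta(p)+\epsilon\le4Hw_p.$$
Passing to another pair in the same product cell costs one more factor $H$, which proves (2). ∎

**Lemma 7.** Let
$$g=\min_{z,\ x\ne x'}\max\{\Delta(x,z),\Delta(x',z)\},$$
where the minimum is over all arms. Replace a minimizing triple by listed arms from the same cells of the old directory. The two left arms can be kept distinct, because an affine spanner of a cell with more than one arm has at least two distinct members. By (2), $\hat g\le A(g+2\epsilon)$. In particular, $\rho\le\mu=2$.

If $\rho=\epsilon$, fineness follows from (3). Otherwise, let $x\ne x'$ share a new cell and let $z$ be arbitrary. By (3) and the definition of $g$,
$$6\Lambda\rho\le g+2\epsilon\le3\Lambda(\Delta(x,z)+\rho)+2\epsilon.$$
Hence $\rho\le\Delta(x,z)+\epsilon$, and substituting this into (3) proves fineness.

By (2), the pairs used for transmission have gap at most $A\hat g\le6\Lambda A^2\rho$. ∎

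## E Proof of Theorem 2

Stage 1 and the estimation steps together cost $\lesssim Q/\epsilon_0$. The committed rounds cost $\lesssim\epsilon_0T$. We always choose $\epsilon_0\ge\sqrt{Q/T}$, so both costs are $\lesssim\epsilon_0T$. It remains to account for the messages.

**Hidden pulls.** Take $\epsilon_0=(Q/T)^{1/k}$. By Lemmas 2, 3 and 6, the messages at scale $\epsilon\le\mu$ cost
$$\lesssim\frac Q\mu\Big(\frac\mu\epsilon\Big)^{(r-1)/2}.\tag{5}$$
For $r\le3$, this is at most $Q/\epsilon$. For $r\ge3$, it is $\lesssim Q\epsilon^{-(r-1)/2}$, since $\mu\le2$. In both cases, the sum over scales is $\lesssim Q\epsilon_0^{1-k}=\epsilon_0T$.

**Visible pulls.** Take $\epsilon_0=(Q/T)^{1/k}$, with the value of $k$ for this model. The first directory costs $O(d^2L)$. By Lemmas 6 and 7, the part of any later transmission that falls within the horizon costs
$$\lesssim\rho\min\{T,Q\rho^{-k}\}\le\rho\,T^{1-1/k}(Q\rho^{-k})^{1/k}=\epsilon_0T.$$
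There are $O(L)$ transmissions.

**Side channel.** Skip Stage 1 and use $\rho=\epsilon$. For $r\ge2$, the lists contain $\lesssim Q\epsilon_0^{-(r-1)/2}$ bits in total. They fit in the budget if
$$\epsilon_0=\max\big\{\sqrt{Q/T},\ C(Q/B)^{2/(r-1)}\big\}$$
with $C$ large enough in terms of $r$. If this value exceeds $1$, the claimed bound is trivial. ∎

## F Proof of Theorem 3

We use the entropy bound of Bronshtein (1976). For $r\ge2$ and $0<\delta\le1$, the nonempty compact convex subsets of the unit ball of $\mathbb R^r$ have a $\delta$-net in Hausdorff distance whose size has logarithm $\lesssim\delta^{-(r-1)/2}$.

Let $\epsilon=T^{-2/(r+1)}$. Then $\epsilon\le Q^{-6}$, and hence
$$Q^3/\epsilon\le\epsilon^{-(r-1)/2}=\epsilon T.$$
We show that the regret is $\lesssim\epsilon T$.

Run Stage 1 with target $\epsilon$. If it commits, we are done. If it ends with $\mu\le Q^{-2}$, run Stage 2 with the same target. Since $r\ge4$, we have $Q\mu^{(r-3)/2}\le1$, and (5) sums to $\lesssim\epsilon T$.

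Now suppose that $\mu>Q^{-2}$. Stop Stage 2 at the scale $\rho\in(Q\epsilon/2,Q\epsilon]$. By (5), its messages cost $\lesssim Q(Q\epsilon)^{-(r-1)/2}\le\epsilon T$. Apply Lemma 5 once more with $\gamma=1/(4Q)$. All estimation steps together cost $\lesssim Q^2/\epsilon$, and the last one gives
$$|\hat f-f|\le\frac{\Delta}{4Q}+\frac\epsilon4.\tag{6}$$

**A better channel.** Let $\nu$ be the largest gap on $\mathcal X'\times\mathcal Z'$. By Lemma 2, $\nu\ge\mu/(32m)\ge Q^{-3}$. Thus $\rho\le\nu/Q$, and the rounded estimates $\tilde f(p)$ of all listed pairs are accurate to within $\nu/Q$.

By (2), some listed pair has gap at least $\nu/A^2-\rho$, and another has gap at most $A^2\rho$. As $Q$ is large in terms of $A$, their means differ by at least $\nu/(2A^2)$. Changing one arm at a time, we find two listed pairs that share an arm and differ by at least $\nu/(4A^2)$.

Among listed pairs that share an arm, the agents select the two with the largest estimated difference, and call that difference $2\beta$. Then $\nu/(16A^2)\le\beta\le\nu$, and the true difference is at least $\beta$. By symmetry, assume that this is a channel for the left agent. By Lemma 3, sending $b$ bits through it costs $\lesssim(b+L)/\nu$.

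**The last exchange.** Write $\widehat\Theta=UV^\top$ as before. By John's theorem,
$$\operatorname{conv}\{U^\top x:x\in\mathcal X'\}=c+FK.$$
Here $K$ is a convex subset of the unit ball of a subspace $E\subset\mathbb R^r$ that contains the ball of radius $1/r$ in $E$, and the matrix $F$ vanishes on $E^\perp$. We have $\|c\|\le1$ and $\|F\|_2\le r$. For each $z\in\mathcal Z'$,
$$\max_x\hat f(x,z)=\langle c,V^\top z\rangle+\max_{q\in K}\langle q,F^\top V^\top z\rangle.\tag{7}$$
The function $\hat f(\cdot,z)$ varies by at most $2\nu$, so $\|F^\top V^\top z\|\le r\nu$.

The left agent sends $c$ and $F$ to accuracy $\xi$, along with the index of a net element within Hausdorff distance $\epsilon/\beta$ of $K$. This costs
$$\lesssim\nu^{-1}\big(L+(\nu/\epsilon)^{(r-1)/2}\big)\lesssim\epsilon T.$$

The right agent can now evaluate (7) with error $\lesssim\epsilon$ for each of its arms. It selects a maximizer and sends a rounded copy through its Stage 1 channel, at cost $O(d^3L/\mu)\lesssim Q/\epsilon$. The left agent chooses a best response under $\hat f$.

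The resulting pair maximizes $\hat f$ up to an error $\lesssim\epsilon$. By (6), its gap is $\lesssim\epsilon$, and the agents commit to it. ∎

## G Proofs of Theorem 4 and Corollary 1

**The instances.** Let $N=\lceil C(M+B)\rceil$ for a large absolute constant $C$, and put
$$\epsilon=\tfrac12(N+2)^{-2/(r-1)}.$$
Choose two unit vectors $v_0,v_0'\in\mathbb R^r$ at distance $s=\sqrt{2\epsilon}$, and extend them to a maximal subset of the unit sphere with pairwise distances at least $s$.

The caps of chordal radius $s$ about these points cover the sphere. Each cap is part of the boundary of a convex subset of a ball of radius $s$, so it has at most a fraction $s^{r-1}$ of the sphere's area. The set therefore has at least $s^{-(r-1)}=N+2$ points.

Fix $v_0,v_0',v_1,\dots,v_N$ among them. Distinct points have inner product at most $1-\epsilon$, with equality for $v_0,v_0'$. For $a,b\in\{0,1\}^N$, let
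$$\mathcal X_a=\{v_0\}\cup\{v_i:a_i=1\},\qquad\mathcal Z_b=\{v_0'\}\cup\{v_i:b_i=1\},$$
with mean reward $\langle x,z\rangle$.

Suppose, for a contradiction, that a protocol has regret at most $\epsilon T/2$ on all these instances. Make all its randomness public, together with an independent uniform time $\tau\in\{1,\dots,T\}$. Draw the pairs $(a_i,b_i)$ independently and uniformly from $\{00,01,10\}$.

The two sets are then disjoint, and $f^*=1-\epsilon$. Writing $\ell_t=1-\langle x_t,z_t\rangle=\frac12\|x_t-z_t\|^2\in[0,2]$, we have
$$\mathbb E\sum_t\ell_t\le\tfrac32\epsilon T.\tag{8}$$
We will construct a transcript $\Pi$ and bound
$$J=I(a;\Pi\mid b)+I(b;\Pi\mid a)$$
from both sides. Information is measured in nats.

**Upper bound on $J$.** With hidden pulls, simulate round $t$ by two messages. The left agent announces $u_t=x_t+g_t$, where $g_t\sim\mathcal N(0,\frac12I_r)$. The right agent announces $y_t=\langle u_t,z_t\rangle+g_t'$, where $g_t'\sim\mathcal N(0,\frac12)$. Both noises are fresh and independent.

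Since $\|z_t\|=1$, the conditional law of $y_t$ given the inputs and the earlier rounds is exactly $\mathcal N(\langle x_t,z_t\rangle,1)$. The agents feed $y_t$ to their protocol and ignore $u_t$. Let $\Pi$ consist of the public randomness, these messages, the side-channel bits, and a final announcement of $x_\tau$ and $z_\tau$.

Apply the chain rule to $J$. A message reveals nothing about the receiver's input, given the sender's input and the earlier transcript. What it reveals about the sender's input is at most its expected KL divergence from any law that the receiver can compute.

For $u_t$, the receiver uses $\mathcal N(z_t,\frac12I_r)$. The contribution is at most
$$\mathbb E\|x_t-z_t\|^2=2\,\mathbb E\ell_t.$$
For $y_t$, the receiver uses $\mathcal N(\langle u_t,x_t\rangle,\frac12)$. The contribution is at most
$$\mathbb E\langle u_t,z_t-x_t\rangle^2=\mathbb E[\ell_t^2+\ell_t]\le3\,\mathbb E\ell_t.$$
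The side channel contributes at most $B$, since its schedule is determined by the earlier transcript. With (8), we obtain
$$J\le8\epsilon T+B+2\log(N+1).\tag{9}$$

With visible pulls, the agents instead announce $x_t$ and $z_t$ in every round. The reward is appended to the transcript and carries no further information. Hence
$$J\le B+2T\log(N+1).\tag{10}$$

**Lower bound on $J$.** Let $W_i=(a_{<i},b_{>i})$. Given $(W_i,b_i)$, the bit $a_i$ is independent of $b_{<i}$, so
$$I(a_i;\Pi\mid a_{<i},b)\ge I(a_i;\Pi\mid W_i,b_i).$$
The symmetric inequality holds for $b_i$. The chain rule, taken in increasing order for $a$ and decreasing order for $b$, gives
$$J\ge\sum_{i=1}^N\big[I(a_i;\Pi\mid W_i,b_i)+I(b_i;\Pi\mid W_i,a_i)\big].\tag{11}$$

Fix $i$. For $j,k\in\{0,1\}$, let $P_{jk}$ be the law of $(W_i,\Pi)$ when $(a_i,b_i)$ is set to $(j,k)$ and the other coordinates are drawn as before.

Given $(a,b)$, the density of $\Pi$ is a function of $(a,\Pi)$ times a function of $(b,\Pi)$. Given $W_i$, the unrevealed coordinates $a_{>i}$ and $b_{<i}$ are independent. Averaging over them shows that the densities $p_{jk}$ of $P_{jk}$ satisfy
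$$p_{00}\,p_{11}=p_{01}\,p_{10}.\tag{12}$$

Let $h^2(P,P')=1-\int\sqrt{pp'}$. Then $h$ is a metric and $\mathrm{KL}\ge2h^2$. Comparing both laws with their mixture shows that a sample from $P$ or $P'$, selected by a fair bit, carries information at least $\frac12h^2(P,P')$ about that bit.

The event $b_i=0$ has probability $2/3$, and $a_i$ is a fair bit on this event. The same holds with the roles reversed, and $W_i$ is independent of $(a_i,b_i)$. The $i$-th term of (11) is therefore at least
$$\tfrac13\big[h^2(P_{00},P_{10})+h^2(P_{00},P_{01})\big]\ge\tfrac16h^2(P_{10},P_{01})=\tfrac16h^2(P_{00},P_{11}),$$
where the equality follows from (12).

Under $P_{00}$, the event $x_\tau=z_\tau$ is impossible. Under $P_{11}$, we have $f^*=1$, and every round with $x_t\ne z_t$ has gap at least $\epsilon$. The regret assumption then gives this event probability at least $1/2$. By Cauchy–Schwarz, $h^2(P_{00},P_{11})\ge1-\sqrt{1/2}>1/4$. Hence
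$$J\ge N/24.$$

**Conclusion.** With hidden pulls, $\epsilon T\le TM^{-2/(r-1)}=M$, so $J\ge N/24$ contradicts (9) when $C$ is large. With visible pulls, $N\ge C(T\log T+B)$, so it contradicts (10). Some instance must therefore have regret greater than
$$\epsilon T/2=\tfrac14T(N+2)^{-2/(r-1)}\ge c\,T(M+B)^{-2/(r-1)}.$$
The constant $c$ is absolute because $2/(r-1)\le2$. This proves Theorem 4. ∎

**Corollary 1.** The usual two-point argument gives a lower bound of $\Omega(\sqrt T)$ at every rank, even for a single learner: take $\mathcal X=\{\pm e_1\}$, $\mathcal Z=\{e_1\}$ and $\Theta^*=\pm T^{-1/2}e_1e_1^\top$. Together with Theorem 4, this proves the lower bound. For the upper bound, use Theorem 2 without the side channel when $B\le M$, and with it when $B>M$.

The resulting rate is $\widetilde O(\sqrt T)$ exactly when $M+B=\widetilde\Omega(T^{(r-1)/4})$. For the stated ranks, $M$ is polynomially smaller than $T^{(r-1)/4}$, so the condition falls on $B$. Combining these lower bounds at $B=0$ with Theorems 2 and 3 also proves Theorem 1. ∎
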